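# A short proof that non-reversible chains with uniform stationary distribution mix slowly on the cycle

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gerencsér proved that a Markov chain on a cycle of $n$ nodes with uniform stationary distribution needs at least of order $n^2$ steps to mix, whether or not it is reversible. We give a short, self-contained proof, which yields $t_{\mathrm{mix}}(1/8)\ge 3n^2/(8\pi^2)$ for all $n\ge3$. The correlations between the steps of the stationary chain add up to minus a sum of squares, so the displacement after $t$ steps has variance at most $t$. One test function then finishes the proof.**

## I. Introduction

The cost of a Markov Chain Monte Carlo sampler, or of a distributed averaging scheme, is governed by the time the chain takes to approach equilibrium. When the allowed transitions are prescribed by a graph, one may hope to shorten this time by giving up reversibility. Gerencsér [1], [2] showed that for uniform sampling on a cycle this gains at most a constant factor. The purpose of this note is to give a simpler proof of his theorem.

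Let $P=(p_{ij})$ be the transition matrix of a discrete time chain on $n$ states, for which the uniform distribution $u$ is stationary. Equivalently, $P$ is doubly stochastic. Such a chain is *reversible* if $p_{ij}=p_{ji}$ for all $i,j$. For probability vectors $\mu,\nu$ write

$$\|\mu-\nu\|_{\mathrm{TV}}=\max_A|\mu(A)-\nu(A)|=\frac12\sum_j|\mu_j-\nu_j|.$$

The *mixing time* is

$$t_{\mathrm{mix}}(\varepsilon)=\max_\sigma\,\min\{t\ge 0:\|\sigma P^t-u\|_{\mathrm{TV}}\le\varepsilon\},$$

where $\sigma$ runs over the initial distributions and $\min\emptyset=\infty$. We also use

$$d(t)=\max_i\|P^t(i,\cdot)-u\|_{\mathrm{TV}}.$$

Since $\|\sigma P^t-u\|_{\mathrm{TV}}$ is non-increasing in $t$, we have $d(t_{\mathrm{mix}}(\varepsilon))\le\varepsilon$ whenever the mixing time is finite.

A *chain on the cycle* has state space $\mathbb Z_n$, $n\ge3$, and satisfies $p_{ij}=0$ unless $j\in\{i-1,i,i+1\}$. Its transition probabilities may vary from node to node and may vanish. No laziness is assumed.

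Sections II and III review earlier work. The whole proof is in Section IV, and it uses no result from the literature.

## II. Diffusive bounds for reversible chains

A stationary reversible chain spreads at most diffusively. This is expressed by Ball's notion of Markov type [3], and by the forward and backward martingale decomposition of Lyons and Zheng [4], used for finite chains by Naor, Peres, Schramm and Sheffield [5]. In the work of De Masi, Ferrari, Goldstein and Wick [6] on reversible random environments, time reversal shows that the correlations between steps contribute a non-positive term to the diffusion constant.

The variance calculation below is a finite time version of this classical argument, and we claim no novelty for the technique. Our contribution is to notice that it applies to every doubly stochastic chain on the cycle once a constant drift is subtracted, and that this is enough to bound the mixing time.

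## III. Earlier results for non-reversible chains

Non-reversible chains can beat diffusion, as the liftings of Diaconis, Holmes and Neal [7] and of Chen, Lovász and Pak [8] show. Diffusive bounds survive under additional hypotheses. Kozma and Tóth [9] treat doubly stochastic random environments under an $H_{-1}$ condition on the drift. Mathieu [10] treats chains whose stationary flow decomposes into cycles of bounded length. His constants depend on that length, which is at least $n$ for a non-reversible chain on our cycle.

The quadratic lower bound on the cycle is stated in [1] with an outline of the proof, and is proved in [2]. We know of no other proof. As outlined in [1], the argument starts by writing the chain as a reversible chain plus a constant "rotation". For strong rotation, it approximates the evolution by rotating a function on a circle, sampled at specially chosen points, and controls the accumulated error. For weak rotation, it makes a separate comparison with a reversible chain.

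We keep the first observation, which is (1) below, and the idea of following the rotation. The construction of the sample points, the error analysis and the distinction between two cases are replaced by one exact identity.

## IV. No speedup on the cycle

**Theorem 1.** *For every chain on the cycle $\mathbb Z_n$, $n\ge3$, with uniform stationary distribution, and every integer $t\ge0$,*

$$d(t)\ge\frac12-\frac{\pi^2t}{n^2}.$$

*In particular,*

$$t_{\mathrm{mix}}(1/8)\ge\frac{3}{8\pi^2}\,n^2>\frac{n^2}{27}.$$

The $i$th row and the $i$th column of $P$ have the same sum, so $p_{i,i+1}+p_{i,i-1}=p_{i-1,i}+p_{i+1,i}$. Hence

$$r:=p_{i,i+1}-p_{i+1,i}=p_{i-1,i}-p_{i,i-1}\tag{1}$$

does not depend on $i$.

Let $X_0,X_1,\dots$ be the chain started from $u$. Let $\xi_k\in\{-1,0,1\}$ be its $k$th step, so that $X_k\equiv X_{k-1}+\xi_k \pmod n$. By (1), $\mathbb E\xi_k=\frac1n\sum_i(p_{i,i+1}-p_{i+1,i})=r$. Define the real random variables

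$$Y_k=\xi_k-r,\qquad S_t=Y_1+\dots+Y_t,$$

and note that $\mathbb EY_k^2=\mathbb E\xi_k^2-r^2\le1$.

**Lemma 2.** *For every $t\ge0$ we have $\mathbb ES_t^2\le t$.*

*Proof.* Let $k\ge1$. As $X_{k-1}$ and $X_k$ are both uniform, $\mathbb P(X_{k-1}=h\mid X_k=i)=p_{hi}$. The mean steps out of and into a node $i$ are therefore

$$\mathbb E[\xi_{k+1}\mid X_k=i]=p_{i,i+1}-p_{i,i-1},\qquad \mathbb E[\xi_k\mid X_k=i]=p_{i-1,i}-p_{i+1,i}.$$

By (1) they add up to $2r$. In other words,

$$G_k:=\mathbb E[Y_{k+1}\mid X_k]=-\mathbb E[Y_k\mid X_k].\tag{2}$$

For $1\le j\le k$, the Markov property and (2) give

$$\mathbb E[Y_jY_{k+1}]=\mathbb E[Y_jG_k]=-\mathbb E[G_jG_k].$$

For the first equality, condition on $X_0,\dots,X_k$. For the second, condition on $X_j$: given $X_j$, the step $Y_j$ is independent of $X_k$, and hence of $G_k$. Expanding $S_t^2$, we obtain

$$\begin{aligned}
\mathbb ES_t^2&=\sum_{k=1}^t\mathbb EY_k^2-2\sum_{1\le j\le k\le t-1}\mathbb E[G_jG_k]\\
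&=\sum_{k=1}^t\mathbb EY_k^2-\mathbb E\Big(\sum_{k=1}^{t-1}G_k\Big)^2-\sum_{k=1}^{t-1}\mathbb EG_k^2\;\le\;t.\qquad\blacksquare
\end{aligned}$$

*Proof of Theorem 1.* Fix $t$. The function

$$f(i,j)=\cos\frac{2\pi(j-i-rt)}{n}$$

is well defined on $\mathbb Z_n\times\mathbb Z_n$. It satisfies $|f|\le1$, and $\sum_jf(i,j)=0$ for each $i$. Thus

$$\mathbb Ef(X_0,X_t)=\frac1n\sum_{i,j}\Big(P^t(i,j)-\frac1n\Big)f(i,j)\le2d(t).$$

On the other hand, $\cos x\ge1-x^2/2$ and Lemma 2 give

$$\mathbb Ef(X_0,X_t)=\mathbb E\cos\frac{2\pi S_t}{n}\ge1-\frac{2\pi^2t}{n^2}.$$

These two inequalities prove the bound on $d(t)$. If $t=t_{\mathrm{mix}}(1/8)$ is finite, then $d(t)\le1/8$, and so $\pi^2t/n^2\ge3/8$. $\blacksquare$

## V. Other thresholds and added edges

The following two remarks are not needed for Theorem 1.

First, the threshold $1/8$ plays no special role. Under the hypotheses of Theorem 1,

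$$t_{\mathrm{mix}}(\varepsilon)\ge\frac{(1-\varepsilon)^3}{64}\,n^2\qquad\text{for } 0<\varepsilon<1-\frac1n.$$

To see this, suppose that $t=t_{\mathrm{mix}}(\varepsilon)$ is finite. Then $t\ge1$, because $d(0)=1-1/n$. Put $\delta=1-\varepsilon$ and $a=\sqrt{2t/\delta}\ge\sqrt2$. By Lemma 2, some node $i$ has $\mathbb E[S_t^2\mid X_0=i]\le t$. Started from $i$, the chain has $|S_t|\le a$ with probability at least $1-\delta/2$, by Markov's inequality for $S_t^2$. On this event $X_t$ lies in a fixed set of at most $2a+1\le4\sqrt{t/\delta}$ nodes. Therefore

$$1-\delta\ge d(t)\ge1-\frac\delta2-\frac4n\sqrt{\frac t\delta},$$

which rearranges to the claim.

Second, the proof shows why one extra edge can matter. With a chord, the net flows along the two arcs between its endpoints may differ. Then (1) fails, and the cancellation in (2) is lost. The conclusion can fail too: with one random chord and a suitable drift, the mixing time is $O(n^{3/2})$ with probability bounded away from zero [11]. Feng and Gerencsér [12] extend this to any fixed number of chords.

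## VI. Conclusions

For a doubly stochastic chain on a cycle, the mean step into a node and the mean step out of it have the same sum at every node. This alone forces the stationary chain to spread at most diffusively around a rotation of constant speed, and the quadratic lower bound follows.

Lemma 2 holds with equality for the simple symmetric random walk. We do not claim that the constant in Theorem 1 is optimal, and we do not address the conjecture of Gerencsér, Hendrickx and Van Dooren [13] on the optimal spectral gap on the cycle.
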